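\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newcommand{\p}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\Arel}{$A_{\it rel}$}
\newcommand{\Gossip}{{\sc Gossip}}
\newcommand{\Split}{{\sc Split}}
\newcommand{\Search}{{\sc Search}}
\newcommand{\whp}{\textit{whp}}

\begin{document}

\title{Estimating Reliability of Workers in Logarithmic Time\\
under Any Number of Adaptive Crashes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized network supercomputing, $n$ workers cooperate without a
master. Workers may crash, and worker $i$ performs a task correctly only with
an unknown constant probability $p_i>0$. Davtyan, Konwar and Shvartsman gave
a synchronous algorithm by which every survivor estimates the $p_i$ of every
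survivor within a factor $1\pm\epsilon$, for constant $\epsilon$. Their
adversary is oblivious. Their time bound grows from $O(\log n)$ to $O(n)$,
and their message bound from $O(n\log^2n)$ to $O(n^{1+a})$ for a constant
$a>0$, as the number of survivors falls from linear to polylogarithmic.
We solve the problem in time $O(\log n)$, with work $O(n\log n)$ and
$O(n\log n)$ messages, with high probability, against an \emph{adaptive}
adversary that may crash \emph{any number} of workers. As in their work, the
network is synchronous and complete, and messages are counted regardless of
length. Time and work are optimal for polynomially small error probability
if a task takes one step.
The main tool is an all-to-all gossip algorithm for the same adversary that
takes $O(\log n)$ rounds and, with high probability, succeeds with
$O(n\log n)$ messages. A deterministic version, based on non-explicit
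tables, takes $O(\log n)$ rounds and $O(n\log^2n)$ messages. The best earlier
message bounds that we know for polylogarithmic-time gossip under any number
of adaptive crashes are $O(n\log^3n)$ with randomization, and $O(n\log^4n)$
in $O(\log^3n)$ rounds without it. We also show that gossip with $\beta n$
messages takes $\Theta(\log n/\log\beta)$ rounds for $\log^3n\le\beta\le n$.
\end{abstract}

\section{Introduction}

Network supercomputing distributes a large set of independent tasks among
volunteer computers. Some volunteers leave without notice, and some return
wrong results. If there is no master to supervise them, the workers must
learn for themselves how far each of them can be trusted.

Davtyan, Konwar and Shvartsman~\cite{DKS} formalized this problem. Processor
$i$ returns a correct result with an unknown probability $p_i$, and every
processor holds test tasks whose results it knows. Each processor that does
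not crash must obtain an $(\epsilon,\delta)$-approximation of $p_i$ for each
processor $i$ that does not crash. They analyzed their algorithm against
three adversaries. All three fix the crashes before the execution, and they
differ in the number of processors that they must spare. We remove both
restrictions on the adversary and lower the cost in all three cases.

\p{Contributions.}
We work in a synchronous complete network with messages of unrestricted
length. The accuracy $\epsilon$ is a constant, and the $p_i$ are bounded
below by a positive constant that the algorithm does not know. We write
\whp{} for ``with high probability.''

\p{1.} We give an estimation algorithm \Arel{} that tolerates any number of
crashes, chosen on-line by an adversary who sees the whole execution so far.
With high probability all estimates are accurate at once, and the survivors
agree on the estimate of each survivor. The following asymptotic bounds hold
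\whp{}; here $0<a<1$ and $c\ge1$ are constants.

\begin{center}\small
\begin{tabular}{llllll}
\hline
 & Adversary & Survivors & Time & Work & Messages\\
\hline
\cite{DKS} & oblivious & $\Omega(n)$ & $\log n$ & $n\log n$ & $n\log^2n$\\
\cite{DKS} & oblivious & $\Omega(n^a)$ & $n^{1-a}\log n\log\log n$
 & $n\log n\log\log n$ & $n\log^2n$\\
\cite{DKS} & oblivious & $\Omega(\log^cn)$ & $n$ & $n^{1+a}$ & $n^{1+a}$\\
Theorem~\ref{thm:main} & adaptive & any & $\log n$ & $n\log n$ & $n\log n$\\
\hline
\end{tabular}
\end{center}

\noindent
If a task takes one step, then our time and work are optimal for
polynomially small error probability (Observation~\ref{obs:opt}).

\p{2.} The algorithm rests on a new solution to fault-tolerant gossip, in
which each survivor must hear from every other survivor. It takes
$O(\log n)$ rounds, and \whp{} it succeeds and sends $O(n\log n)$ messages
(Theorem~\ref{thm:gossip}). A deterministic version takes $O(\log n)$ rounds
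and sends $O(n\log^2n)$ messages (Theorem~\ref{thm:det}). It uses tables of
polynomial size whose existence we prove by the probabilistic method.

\p{3.} For $\log^3n\le\beta\le n$, the round complexity of gossip with
$\beta n$ messages under any number of adaptive crashes is
$\Theta(\log n/\log\beta)$. This holds for deterministic algorithms and for
algorithms with private coins (Theorem~\ref{thm:tradeoff}).

\smallskip
Two ideas give the logarithmic time. First, a processor revises the number
of processors that it contacts in every round, according to the replies of
that round alone. A potential function, evaluated backward in time, shows
that two groups of unknown sizes then meet within $O(\log n)$ rounds.
Second, the processors that are cut off from the main group compile short
lists containing one another. The lists let them recurse with much larger
degrees, so the running times of the levels of the recursion form a
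geometric series. Our constants are large, and we do not optimize them.

\p{Prior/Related Work.}
The closest work on estimation is~\cite{DKS}. Reliability estimation is
applied to performing tasks in~\cite{DKS2}. Like~\cite{DKS}, we use the
stopping rule of Dagum, Karp, Luby and Ross~\cite{DKLR}.

Chlebus and Kowalski~\cite{CK1} introduced gossip with $t$ adaptive crashes.
For $n-t=\Omega(n)$ they obtained $O(\log^2t)$ rounds and $O(n\log^2t)$
messages. They also proved a lower bound which, for linear $t$, gives
$\Omega(\log n/\log\log n)$ rounds with $n\,\mathrm{polylog}\,n$ messages.
The lower bound in Theorem~\ref{thm:tradeoff} is a variant of theirs; the
main point of that theorem is the matching algorithm.
For arbitrary $t<n$, Georgiou, Kowalski and Shvartsman~\cite{GKS} obtained
$O(\log^2n)$ rounds and $O(n^{1+a})$ messages, and Chlebus and
Kowalski~\cite{CK2} obtained $O(\log^3n)$ rounds and $O(n\log^4n)$ messages.
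For $t<n/5$, Chlebus, Kowalski and Olkowski~\cite{CKO} obtained
$O(\log n\log t)$ rounds and $O(n+t\log n\log t)$ messages. All these
algorithms are deterministic. Alistarh, Gilbert, Guerraoui and
Zadimoghaddam~\cite{AGGZ} gave a randomized algorithm with $O(n\log^3n)$
messages for adaptive crashes. They also showed that many adaptive crashes
force a superlinear number of messages in their model, and gave an algorithm
with $O(n)$ messages for oblivious crashes.

Our procedure \Split{} is a form of the local probing of Chlebus, Kowalski
and Strojnowski~\cite{CKS}. Our procedure \Search{} follows the bipartite
gossip of Hajiaghayi, Kowalski and Olkowski~\cite{HKO}, in which a processor
tests its own group to decide how densely to contact the other group; see
also~\cite{HKO2} for random graphs of adaptively chosen degrees. A test
in~\cite{HKO} lasts $O(\log n)$ rounds, whereas ours lasts one. Those two
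papers minimize the number of bits sent, which we do not attempt.

\p{Document structure.}
Section~\ref{model} defines the model, and Section~\ref{algorithm} describes
the algorithm. Section~\ref{estimation} proves that the estimates are correct
if gossip succeeds. Section~\ref{analysis} analyzes gossip and derives the
complexity bounds. Section~\ref{conclusion} lists open questions.

\section{Model of Computation and Definitions}\label{model}

\p{System model.}
The processors have identifiers in $P=[n]$, know $n$, start together, and
have private coins. In a synchronous step a processor receives the messages
sent to it in the previous step, performs polynomial local computation, and
sends messages to any processors. Links are reliable, and processors follow
the protocol until they crash.

\p{Tasks.}
Processor $i$ holds a set $TT_i$ of test tasks, and initially only $i$ knows
their results. Each execution of a task by processor $j$ is correct with
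probability $p_j$, independently of the past. We charge one step for each
execution. This is stricter than~\cite{DKS}, where one step may contain
$\lceil\log n\rceil$ executions.

\p{Model of adversity.}
Before the execution, the adversary chooses the probabilities $p_j\ge p$,
where $p>0$ is a constant unknown to the algorithm. During the execution it
sees all states, including the coins already tossed and the outcomes of the
tasks already performed. It may crash any number of processors, at any
times. A crashing processor sends an arbitrary subset of the messages of its
last step. We call this model ${\cal F}_{ad}$. It contains the three models
of~\cite{DKS}. A processor is \emph{live} until it crashes or halts, and it
is a \emph{survivor} if it never crashes.

\p{Gossip.}
A \emph{chain} from $u$ to $v$ is a sequence of delivered messages leading
from $u$ to $v$, each sent by the receiver of the previous one after its
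receipt. The empty chain leads from $u$ to $u$. A chain \emph{avoids} $j$ if
$j$ neither sends nor receives any of its messages. Ordinary gossip requires
a chain from each survivor to every other survivor. We achieve slightly more,
so that the answers to a test can be routed around the processor being
tested.

\begin{definition}
A run of a gossip procedure is \emph{complete} if, for all $u,v$ live at its
end and all $j\in P-\{u,v\}$, it contains a chain from $u$ to $v$ that
avoids $j$.
\end{definition}

\p{Measures of efficiency.}
Time $T(n)$ is the largest number of steps of a processor, and work $W(n)$
is the total number of steps. Message complexity $M(n)$ counts all
point-to-point messages sent, including those addressed to crashed
processors. Our messages have polynomial length. We fix a constant
$\alpha\ge1$ and aim at error probability $n^{-\alpha}$. We assume that $n$
is sufficiently large and, without loss of generality, that
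$0<\epsilon\le1/2$.

\section{Algorithm Description}\label{algorithm}

Algorithm \Arel{} is shown in Figure~\ref{fig:alg}. It proceeds in phases,
and each phase runs the procedure \Gossip{} of Figure~\ref{fig:gossip} three
times. Every procedure has a fixed duration, so processors that do not take
part in it know how long to wait.

\p{Inputs and output.}
Processor $i$ receives $n$, $\epsilon$, $\alpha$ and $TT_i$, and sets
$\Gamma=\lceil6(\alpha+2)\epsilon^{-2}\ln n\rceil$. It outputs an array
$\mathit{Estimate}_i[1..n]$, whose entries are initially $-1$. A final entry
$-1$ reports a crash.

\begin{figure}[t]
\hrule\smallskip\small
\noindent{\bf for} phase $r=1,2,\dots$ {\bf do}
\begin{enumerate}\itemsep1pt
\item {\sc Query.} For each $j\ne i$, prepare a \emph{batch} of $2^r\Gamma$
tasks from $TT_i$, unused ones if possible, and its \emph{key}, the list of
correct results. Run \Gossip{} on the batches and keys. From every message
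to a processor $j$, omit the keys of all batches prepared for $j$.
\item {\sc Roll call.} Run \Gossip{} with $i$ as the only initial data.
Among the other processors heard of in this run whose batch for $i$ is
known, choose the smallest as \emph{tester}. If there is none, take a batch
of $2^r\Gamma$ tasks from $TT_i$ and act as one's own tester.
\item {\sc Response.} Perform the tester's batch. Form a \emph{report}
consisting of $i$, the tester and the results.
\item {\sc Grade.} Run \Gossip{} on the reports and keys, omitting nothing.
Grade every known report whose key is known. If the report of $j$ has at
least $\Gamma$ correct results and $\mathit{Estimate}_i[j]=-1$, set
$\mathit{Estimate}_i[j]\gets\Gamma/N$, where $N$ is the position of the
$\Gamma$-th correct result.
\item {\bf Halt} if $\mathit{Estimate}_i[j]\ne-1$ for every $j$, including
$i$, whose report of this phase is known.
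\end{enumerate}
\hrule
\caption{Algorithm \Arel{} at processor $i$. Apart from the stated omission,
each message carries all data of the current run of \Gossip{} that its
sender knows.}\label{fig:alg}
\end{figure}

\p{Parameters.}
Let $D_*\ge2^{20}$ be a sufficiently large constant that depends only on
$\alpha$. Gossip has a parameter $d$ with $D_*\le d\le n^{1/1000}$, and
\Arel{} uses $d=D_*$. A run starts as \Gossip$(n,d)$, and each level of the
recursion replaces the real parameters $(m,D)$ by $(m/D,D^{51/50})$. Thus
\begin{equation}\label{eq:inv}
mD^{50}=nd^{50},\qquad\text{and so}\qquad D\le n^{0.011}
\text{ whenever } m>\sqrt n .
\end{equation}
At a level with $m>\sqrt n$ we put
\[
h=\lceil\log_Dm\rceil,\qquad
\tau=\lceil60(\alpha+2)\log_Dn\rceil,\qquad
\theta=\sigma D^{11},\qquad
b=\lfloor m/(4D)\rfloor .
\]
Here $\sigma=1$, except in the deterministic version of
Section~\ref{sec:det}, where $\sigma=\lceil\ln n\rceil$. Note that
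$\tau\ge30h$, that $\ln n\le D\tau$, and that $b\ge m/(5D)\ge n^{0.4}$.

\p{Local knowledge and state variables.}
Each participant $v$ of a level has a \emph{list} $L_v\subseteq P$. The
lists are \emph{valid} if each has at most $m$ entries and contains all live
participants. In particular, there are then at most $m$ live participants.
At the top level $L_v=P$.

A participant also has a \emph{rate} $x\in(0,1]$. To \emph{draw samples}, it
puts each identifier of $P$ into its \emph{narrow sample} with probability
$x$, and into its \emph{wide sample} with probability $\min(1,D^{21}x)$. All
these choices are independent.

\p{Control flow.}
A \emph{round} has three steps. In the first, $v$ \emph{calls} those members
of its two samples that are on $L_v$, by sending each a message. In the
second, the participants of the current procedure reply to the calls that
they received. A reply includes the state of its sender at the start of the
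round. In the third, $v$ processes the replies. A processor may call itself.
If both ends of a call are participants and are live at the end of the
round, then a message is delivered in each direction. In the analysis,
samples are drawn at the very start of a round, and a crash between two
rounds belongs to the later one.

\begin{figure}[t]
\hrule\smallskip\small
\noindent{\bf procedure} \Gossip$(m,D)$
\begin{enumerate}\itemsep0pt
\item If $m\le\sqrt n$, call everyone on the list and return.
\item Run \Split{}, which divides the live participants into $C$ and $Y$.
\item The members of $Y$ run \Search{} as one class, with marking. Each
forms a new list from the unmarked entries of its list.
\item The members of $Y$ run \Gossip$(m/D,D^{51/50})$ with the new lists.
\item All participants run \Search{} with the two classes $C$ and $Y$ and
their original lists.
\end{enumerate}
\noindent{\bf procedure} \Split{}
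\begin{enumerate}\itemsep0pt
\item Become \emph{active}. Draw samples once, at rate $\sigma D^{14}/m$.
\item For $3h+1$ rounds, make calls with these samples. At the end of a
round, an active processor \emph{drops} if fewer than $\theta$ members of
its narrow sample replied as active. A dropped processor is no longer
active, but it continues to call and reply.
\item The live active processors form $C$, and the live dropped ones form $Y$.
\end{enumerate}
\noindent{\bf procedure} \Search{}: set $x\gets D^{-h}$, and repeat the
following for $\tau$ rounds.
\begin{enumerate}\itemsep0pt
\item Draw new samples at rate $x$ and make calls.
\item A \emph{witness} is a member of the narrow sample that replied, is in
the caller's class, and has rate at most $x$. With at least $\theta$
witnesses the caller \emph{succeeds} and sets $x\gets\max(x/D,D^{-h})$.
Otherwise it \emph{fails} and sets $x\gets\min(D^3x,1)$.
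\item With marking: at the end of the round, mark every member of the wide
sample, called or not, from which no reply came. The marks of this run are
included in its messages and are adopted by the receivers.
\end{enumerate}
\hrule
\caption{The gossip procedure and its two subroutines.}\label{fig:gossip}
\end{figure}

\section{Estimation of Processor Reliability}\label{estimation}

We use the following standard bounds throughout; see~\cite{MU} for
(i)--(iii).

\begin{lemma}[Chernoff bounds]\label{lem:ch}
Let $X$ be a sum of independent indicators with mean $\mu$, and let
$0<\eta\le1$. Then
(i)~$\Pr[X\ge(1+\eta)\mu']\le e^{-\eta^2\mu'/3}$ for $\mu'\ge\mu$;
(ii)~$\Pr[X\le(1-\eta)\mu]\le e^{-\eta^2\mu/2}$; and
(iii)~$\Pr[X\ge a]\le(e\mu/a)^a$ for $a>\mu$.
(iv)~If $X$ is the sum of any finite sequence of indicators, and $\mu$ is the
sum of their conditional expectations given the past, then
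$\Pr[X\ge2\mu+\lambda]\le e^{-\lambda}$.
\end{lemma}

Part (iv) is Markov's inequality for the supermartingale
$\exp(X-(e-1)\mu)$.

The adversary may crash processors according to their results, so we define
accuracy by an event on which crashes have no effect. Regard the outcomes of
processor $j$ in phase $r$ as a prefix of an infinite sequence of independent
trials with success probability $p_j$. Let $N_{j,r}$ be the position of the
$\Gamma$-th success. Call $(j,r)$ \emph{accurate} if
$(1-\epsilon)p_j\le\Gamma/N_{j,r}\le(1+\epsilon)p_j$. The next lemma is the
stopping rule of~\cite{DKLR} for indicators.

\begin{lemma}\label{lem:stop}
Each pair $(j,r)$ is accurate with probability at least $1-2n^{-\alpha-2}$.
\end{lemma}

\begin{proof}
If $\Gamma/N_{j,r}$ is too large, then the first
$\lfloor\Gamma/((1+\epsilon)p_j)\rfloor$ trials contain at least $\Gamma$
successes, while their mean is at most $\Gamma/(1+\epsilon)$. If it is too
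small, then the first $\lfloor\Gamma/((1-\epsilon)p_j)\rfloor$ trials contain
at most $\Gamma-1$ successes, while their mean is at least
$(\Gamma-1)/(1-\epsilon)$. By Lemma~\ref{lem:ch}(i) and (ii), each event has
probability at most $e^{-\epsilon^2\Gamma/6}\le n^{-\alpha-2}$.
\end{proof}

\begin{lemma}\label{lem:est}
Let $r^*=\lceil\log_2(2/p)\rceil$. Suppose that in the phases
$r\le r^*+1$ all runs of \Gossip{} are complete and all pairs $(j,r)$ are
accurate. Then every survivor halts by the end of phase $r^*+1$, and each of
its entries other than $-1$ is within a factor $1\pm\epsilon$ of the true
value. For each survivor $j$, all survivors output the same entry, which is
not $-1$. If there are at least two survivors, this entry comes from a batch
prepared by a processor other than $j$.
\end{lemma}

\begin{proof}
Each entry for $j$ other than $-1$ equals some $\Gamma/N_{j,r}$. Its accuracy
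therefore follows from the bound on the number of phases.

Say that a processor \emph{finishes} a phase if it is live at the end of the
third run of \Gossip{} in that phase. Consider a phase that at least two
processors finish. Each of them knows the reports of all the others. We
claim that each can grade every report that it knows. Let $j$ be the author
of such a report, and let $w\ne j$ finish the phase. Then $j$ received a
batch from $w$ and heard of $w$ in the roll call, so it chose a tester
$i\ne j$. Since $i$ took part in the roll call, it was live at the end of
{\sc Query}. That run contains a chain from $i$ to $w$ avoiding $j$, so $w$
holds the key. In {\sc Grade}, the key travels from $w$ to everyone who
finishes. This proves the claim.

Accuracy gives $N_{j,r}\le2\Gamma/p_j$. So each batch performed in phase
$r^*$ or $r^*+1$ has at least $\Gamma$ correct results. If at least two
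processors finish phase $r^*$, they all halt by the claim. If only one
finishes and it does not halt, then it is alone in phase $r^*+1$. Unless it
crashes, it grades its own report there and halts.

A processor halts only when it has an entry for itself, which settles the
case of one survivor. Suppose that there are at least two. Let $r_0$ be the
first phase in which a processor halts, and let $u$ halt in it. Then $u$ and
all survivors finish phases $1,\dots,r_0$. In these phases they all grade the
same reports of a survivor $j$, and $j$ is never its own tester. Since $u$
has an entry for $j$ when it halts, all survivors have that same entry.
\end{proof}

A processor never receives the key of another tester's batch before
performing that batch. Thus, if the sets $TT_i$ are large enough for no task
to be reused ($O(n\log n)$ tasks each suffice) and at least two processors
survive, every survivor is rated on tasks whose answers it had not seen. The
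theorems below do not need this condition on $TT_i$.

\section{Complexity Analysis}\label{analysis}

We begin with the properties of samples on which the analysis depends. Fix a
level with $m>\sqrt n$. Let $A$ be a set of processors with rates $x(v)$,
where distinct rates differ by a factor of at least $D$. For $S\subseteq A$
write $x(S)=\sum_{v\in S}x(v)$.

\begin{definition}
A nonempty set $S\subseteq A$ whose members have a common rate $x$ is
\emph{heavy} if $x|S|\ge\sigma$ or $x\ge D^{-3}$, and \emph{light} otherwise.
A set $H\subseteq A$ \emph{supports} $S$ if all rates in $H$ are at most $x$
and each member of $S$ has at least $\theta-1$ members of $H$ in its narrow
sample. The set $S$ \emph{hits} $U\subseteq P$ if the wide sample of some
member of $S$ meets $U$. A set $G\subseteq A$ \emph{misses} $B\subseteq A$
if each $v\in G$ satisfies $x(v)|B|\ge2\theta$ and has fewer than $\theta$
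members of $B$ in its narrow sample.
\end{definition}

We need three properties. The first has a parameter $Z\ge0$, its
\emph{slack}.
\begin{itemize}
\item[(P1)] If $1\le k\le|A|$, $|G|,|B|\le k$ and $G$ misses $B$, then
$x(G)|B|\le D\bigl(\sigma k+k\ln(|A|/k)+Z\bigr)$.
\item[(P2)] If $H$ supports a light set $S$ of rate $x$, then
$\sum_{w\in H}x/x(w)>D^9|S|$.
\item[(P3)] Of any two heavy sets, not necessarily disjoint, one hits the
other.
\end{itemize}

For fixed sets and independently drawn samples we have
\begin{align}
\Pr[G\text{ misses }B]&\le e^{-x(G)|B|/8},\label{eq:miss}\\
\Pr[H\text{ supports }S]&\le\bigl(x(S)/(\sigma D)\bigr)^{(\theta-1)|S|}
 &&\text{if $S$ is light and $|H|\le D^9|S|$},\label{eq:supp}\\
\Pr[S\text{ does not hit }U]&\le e^{-\sigma D^{21}|U|}
 &&\text{if $S$ is heavy.}\label{eq:hit}
\end{align}
Bound~\eqref{eq:miss} is Lemma~\ref{lem:ch}(ii) with $\eta=1/2$, applied to
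each member of $G$. Bound~\eqref{eq:supp} follows from
Lemma~\ref{lem:ch}(iii), because a member of $S$ samples at most $D^9x(S)$
members of $H$ in expectation. For~\eqref{eq:hit}, if $D^{21}x\ge1$ then the
wide samples equal $P$, and otherwise $x|S|\ge\sigma$.

\begin{lemma}\label{lem:samples}
Let $\sigma=1$, and let $A$ and its rates be fixed before the samples are
drawn.
\begin{itemize}\itemsep0pt
\item[(a)] The least slack $Z$ for which (P1) holds satisfies
$\Pr[Z>z]\le e^{-z}$ for all $z\ge0$.
\item[(b)] If $x(A)\le D^{20}$ and the largest rate is $\bar x$, then (P2)
and (P3) hold except with probability at most $\bar x^D/D$.
\item[(c)] For a fixed $U$ with $|U|\ge|A|$, every heavy set hits $U$ except
with probability at most $e^{-D^2|U|}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) At most $(e|A|/k)^k$ subsets of $A$ have size at most $k$.
By~\eqref{eq:miss},
\[
\Pr[Z>z]\le\sum_{k=1}^{|A|}(e|A|/k)^{2k-Dk/8}e^{-Dz/8}
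\le e^{-z}\sum_{k\ge1}e^{-k}\le e^{-z}.
\]

(b) For (P2), fix a rate $x$ and a size $s$ with $y=xs<1$, and put
$\xi=y/D^{20}\le1/e$. At most $D^{20}/x$ processors have rate $x$, so there
are at most $(e/\xi)^s$ choices of $S$. Give each $w$ with $x(w)\le x$ the
weight $\omega(w)=x/x(w)\ge1$. A violation of (P2) involves a set $H$ of
weight, and hence size, at most $D^9s$. Since $\xi^\omega\le\xi/\omega$ for
$\omega\ge1$, the number of such sets is at most
\[
\xi^{-D^9s}\prod_w\bigl(1+\xi^{\omega(w)}\bigr)
\le\xi^{-D^9s}\exp\bigl(\xi\,x(A)/x\bigr)\le\xi^{-D^9s}e^s .
\]
There are thus at most $\xi^{-2D^9s}\le(D/y)^{40D^9s}$ pairs $(S,H)$.
By~\eqref{eq:supp}, one of them violates (P2) with probability at most
\[
(y/D)^{(D^{11}-1-40D^9)s}\le(y/D)^{Ds}\le(xs/D^s)^D .
\]
We have $\sum_x\sum_{s\ge1}xs/D^s\le4\bar x/D$. Hence (P2) fails with
probability at most $(4\bar x/D)^D$.

For (P3), take heavy sets $S,S'$ with rates $x\ge x'$. If $x\ge D^{-3}$,
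then $S$ hits $S'$. Otherwise $|S'|\ge1/x'$, and by~\eqref{eq:hit} the
probability that $S$ does not hit $S'$ is at most $e^{-D^{21}/x'}$. Both sets
lie among the at most $D^{20}/x'$ processors of rate at least $x'$. The
failure probability for a given $x'$ is therefore at most
\[
4^{D^{20}/x'}e^{-D^{21}/x'}\le e^{-D/x'}\le(x'/e)^D .
\]
The sum over $x'$ is at most $(2\bar x/e)^D$. Finally,
$(4/D)^D+(2/e)^D\le1/D$.

(c) By~\eqref{eq:hit}, the probability is at most
$2^{|A|}e^{-D^{21}|U|}$.
\end{proof}

The properties range over all subsets of $A$. They therefore apply to
subsets that the adversary selects after it has seen the samples.

Below, a probability is \emph{negligible} if it is $O(n^{-\alpha-2})$. Each
lemma on a procedure assumes valid lists at its start, and holds conditionally
on any earlier history. Probabilities refer to $\sigma=1$. We keep $\sigma$
in the other steps so that they can be reused in Section~\ref{sec:det}.

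\subsection{Analysis of Procedure \Search{}}

Let $x_t(v)$ be the rate of $v$ at the start of round $t$, and let
$x_{\tau+1}(v)$ be its final rate. Call a round \emph{regular} if (P2) and
(P3) hold for the set of all participants live at its start. We first show
that the adversary cannot keep the rates high.

\begin{lemma}\label{lem:mass}
Except with negligible probability, a run of \Search{} with at most two
classes has at least $4\tau/5$ regular rounds and sends at most
$\sigma D^{41}m\tau$ messages.
\end{lemma}

\begin{proof}
Fix a class. Let $A_t$ be the set of its members live at the start of round
$t$, and put $k_t=|A_t|$ and $X_t=x_t(A_t)$. Let $Z_t$ be the least slack of
(P1) for $A_t$ in round $t$. We have $X_1\le mD^{-h}\le1$.

Suppose that $k=k_{t+1}\ge1$. Let $B$ consist of the $\lceil k/D^4\rceil$
members of $A_{t+1}$ with the smallest rates $x_t$. The members of $A_{t+1}$
that fail in round $t$ are of three kinds.
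\begin{enumerate}\itemsep1pt
\item Those whose rate is below the largest rate in $B$. They are among the
$|B|-1<k/D^4$ members of smallest rate, so their total rate is at most
$X_t/D^4$.
\item Those with $x_t(v)|B|<2\theta$. Their total rate is at most
$2\theta k/|B|\le2\sigma D^{15}$.
\item The set $G$ of all others. For $v\in G$, every member of $B$ in the
narrow sample of $v$ is a witness, since it is on $L_v$, stays live
throughout the round, and has rate at most $x_t(v)$. So $G$ misses $B$, and
(P1) gives $x_t(G)\le D^5(\sigma+\ln(k_t/k_{t+1})+Z_t)$.
\end{enumerate}
A failure multiplies a rate by at most $D^3$. The successful members
contribute at most $X_t/D+mD^{-h}$ to $X_{t+1}$. Hence
\[
X_{t+1}\le X_t/2+3\sigma D^{18}+D^8\bigl(\ln(k_t/k_{t+1})+Z_t\bigr).
\]
If $k_{t+1}=0$, then $X_{t+1}=0$. The logarithms telescope to at most
$\ln n\le D\tau$. Summing over $t$, we obtain
\begin{equation}\label{eq:mass}
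\sum_{t=1}^{\tau}X_t\le\sigma D^{19}\tau
\qquad\text{whenever}\qquad\sum_{t=1}^\tau Z_t\le D\tau .
\end{equation}
By Lemma~\ref{lem:samples}(a), the expectation of $e^{Z_t/2}$ given the past
is at most $2$. So the condition in~\eqref{eq:mass} fails with probability
at most $2^\tau e^{-D\tau/2}\le D^{-\tau}$, which is negligible.

When the bound in~\eqref{eq:mass} holds for both classes, the total rate of
all live participants exceeds $\sigma D^{20}$ in at most
$2\tau/D\le\tau/10$ rounds. Now consider the event that a round has total
rate at most $\sigma D^{20}$ and is not regular. Given the past, it has
probability at most $1/D$ by Lemma~\ref{lem:samples}(b). It therefore occurs
in more than $\tau/10$ rounds with probability at most
$2^\tau D^{-\tau/10}\le D^{-\tau/20}$, which is negligible.

Given the past, $v$ makes at most $2D^{21}x_t(v)m$ calls in round $t$ in
expectation. By~\eqref{eq:mass}, these expectations sum to at most
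$4\sigma D^{40}m\tau$. A call costs at most two messages, so
Lemma~\ref{lem:ch}(iv) with $\lambda=m$ gives the message bound.
\end{proof}

Next we trace where the information of a processor comes from. Let $u$ be a
participant live at the end of \Search{}, and let $j\ne u$. Define the
\emph{cone} of $u$ by $K_{\tau+1}=\{u\}$ and
\[
K_t=K_{t+1}\cup\{w\ne j: w\text{ is a witness in round $t$ for a member of }
K_{t+1}\}.
\]
Each member of $K_t$ is in the class of $u$, is live at the start of round
$t$, and has a chain to $u$ within rounds $t,\dots,\tau$ that avoids $j$.
Call round $t$ \emph{heavy for $u$} if $K_{t+1}$ contains a set that is heavy
under the rates $x_t$.

\begin{lemma}\label{lem:cone}
In every run, and for all such $u$ and $j$, at most $3\tau/10$ regular
rounds are not heavy for $u$.
\end{lemma}

\begin{proof}
Let $\Phi_t=\sum_{w\in K_t}x_t(w)^{-2}$. Then $\Phi_{\tau+1}\ge1$ and
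$\Phi_1\le mD^{2h}\le D^{3h}$. Since $K_t\supseteq K_{t+1}$ and
$x_t\le Dx_{t+1}$, we have $\Phi_t\ge D^{-2}\Phi_{t+1}$ in every round.

Let round $t$ be regular and not heavy for $u$. Write
$\Phi_{t+1}=\Phi^f+\Phi^s$, where the two terms come from the members of
$K_{t+1}$ that fail and that succeed in round $t$. No singleton in $K_{t+1}$
is heavy, so all its rates $x_t$ are below $D^{-3}$. Each failing member thus
multiplies its rate by exactly $D^3$, and $\Phi_t\ge D^6\Phi^f$.

Let $S_x$ be the set of successful members of $K_{t+1}$ with $x_t=x$, and let
$H_x\subseteq K_t$ be the set of their witnesses other than $j$. A nonempty
$S_x$ is light and is supported by $H_x$. Divide the inequality of (P2) by
$x^2$ and sum over the rates $x$, which are powers of $D$. This gives
\[
D^9\sum_x\frac{|S_x|}{x^2}
\le\sum_x\sum_{w\in H_x}\frac1{x\,x_t(w)}
\le\sum_{w\in K_t}\frac1{x_t(w)}\sum_{x\ge x_t(w)}\frac1x
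\le2\Phi_t .
\]
The left side is at least $D^7\Phi^s$, so $\Phi_t\ge D^6\Phi^s$. Adding the
two bounds gives $2\Phi_t\ge D^6\Phi_{t+1}$, and hence
$\Phi_t\ge D^5\Phi_{t+1}$.

If there are $g$ such rounds, then $5g-2(\tau-g)\le3h\le\tau/10$. Thus
$g\le3\tau/10$.
\end{proof}

\begin{lemma}\label{lem:meet}
Suppose that a run of \Search{} has at least $4\tau/5$ regular rounds. Let
$u$ and $v$ be in different classes and live at its end, and let
$j\notin\{u,v\}$. Then the run contains a chain that avoids $j$ from some
$w\ne j$ in the class of $u$ to $v$.
\end{lemma}

\begin{proof}
Since $4/5>2\cdot3/10$, Lemma~\ref{lem:cone} gives a regular round $t$ that
is heavy for both $u$ and $v$. By (P3), there are $w$ in the set $K_{t+1}$ of
$u$ and $w'$ in the set $K_{t+1}$ of $v$ such that one is in the wide sample
of the other in round $t$. The lists are valid, so the call is made. Both
processors are live at the end of the round, so $w'$ receives a message from
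$w$. Append the chain from $w'$ to $v$.
\end{proof}

The same heavy rounds produce the short lists for the recursion.

\begin{lemma}\label{lem:lists}
Suppose that $|Y|<2b$. Except with negligible probability, line~3 of
\Gossip{} gives the live members of $Y$ lists that are valid for the bound
$m/D$.
\end{lemma}

\begin{proof}
A mark originates at a processor that has completed a round. A member of $Y$
that is live at the end of the run is on every old list and answers every
call of such a processor. It is therefore never marked, and it is on every
new list.

Assume that at least $4\tau/5$ rounds are regular. Suppose that the new list
of a live $v$ contains a set $U$ of $2b$ identifiers outside $Y$. Take the
cone of $v$ for any $j\ne v$. By Lemma~\ref{lem:cone}, at least $\tau/2$
rounds are heavy for $v$. In such a round the heavy subset of $K_{t+1}$ does
not hit $U$. Otherwise one of its members would mark an element of $U$,
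since only members of $Y$ reply, and the mark would reach $v$.

For a fixed $U$, Lemma~\ref{lem:samples}(c) applies in each round, given the
past. A union bound over $U$ and over the sets of rounds bounds the
probability of this situation by
\[
n^{2b}\,2^\tau\,e^{-D^2b\tau}\le e^{-b},
\]
where we used $\ln n\le D\tau$. Outside this negligible event, every new
list has fewer than $4b\le m/D$ entries.
\end{proof}

\subsection{Analysis of Procedure \Split{}}

\begin{lemma}\label{lem:split}
Except with negligible probability, \Split{} sends at most
$\sigma D^{41}m\tau$ messages, yields $|Y|<2b$, and contains a chain from
$u$ to $v$ avoiding $j$ for all $u,v\in C$ and $j\notin\{u,v\}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:inv}, the common rate $x=\sigma D^{14}/m$ is at most
$n^{-1/4}$. The total rate is at most $\sigma D^{14}$. By
Lemma~\ref{lem:samples}, the samples satisfy (P1) with slack $b$, as well as
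(P2) and (P3), except with the negligible probability $e^{-b}+n^{-D/4}$. The
samples prescribe at most $2\sigma D^{35}m$ calls per round in expectation,
and there are at most $\tau$ rounds. Lemma~\ref{lem:ch}(iv) with $\lambda=m$
gives the message bound.

Suppose that at least $2b$ processors drop. Order them by the round in which
they drop. Let $G$ be the first $b$, and let $B$ be the next $b$. If $v\in G$
drops in round $t$, then all members of $B$ are active at the start of that
round and live at its end. So fewer than $\theta$ of them are in the narrow
sample of $v$. Since $xb\ge\sigma D^{13}/5\ge2\theta$, the set $G$ misses
$B$. Now (P1) with $k=b$ gives $xb\le D(\sigma+\ln(5D)+1)$, a contradiction.

Let $V_t$ be the set of processors that are live and active after round $t$.
These sets decrease with $t$, and $C=V_{3h+1}$. For $u\in C$ and $j\ne u$,
put $S_0(u)=\{u\}$. Obtain $S_{i+1}(u)$ from $S_i(u)$ by adding all members
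of $V_{3h-i}-\{j\}$ that lie in the narrow sample of a member of $S_i(u)$. By
induction, $S_i(u)\subseteq V_{3h+1-i}$. Its members did not drop in round
$3h+1-i$, so $S_{i+1}(u)$ supports $S_i(u)$. If $S_h(u)$ were light, all the
earlier sets would be light too, and (P2) would give $|S_h(u)|>D^{9h}\ge m$.
Hence $S_h(u)$ is heavy.

For $u,v\in C$, property (P3) joins $S_h(u)$ and $S_h(v)$ by a call. We
obtain a path from $u$ to $v$ with at most $2h+1$ edges and with all its
vertices in $V_{2h+1}-\{j\}$. Every edge of this path carries messages in
both directions in each of the first $2h+1$ rounds. This gives the chain.
\end{proof}

\subsection{Analysis of Algorithm \Arel{} for Failure Model ${\cal F}_{ad}$}

\begin{theorem}\label{thm:gossip}
Let $D_*\le d\le n^{1/1000}$. In model ${\cal F}_{ad}$, \Gossip$(n,d)$ takes
$O(\log n/\log d)$ steps. With probability at least $1-n^{-\alpha-1}$, it is
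complete and sends $O(d^{41}n\log n/\log d)$ messages. For $d=D_*$ these
bounds are $O(\log n)$ and $O(n\log n)$.
\end{theorem}

\begin{proof}
Level $\ell=0,1,\dots$ has $\log D_\ell=(51/50)^\ell\log d$, so there are
$O(\log\log n)$ levels. Apart from its recursive call, a level with
$m_\ell>\sqrt n$ takes at most
$3\tau_\ell=O((50/51)^\ell\log n/\log d)$ rounds. The last level takes one
round. Summing gives the time bound.

The lists at the top level are valid. Lemmas~\ref{lem:split}
and~\ref{lem:lists} pass validity from each level to the next. By a union
bound over the levels, with probability at least $1-n^{-\alpha-1}$ all lists
are valid and the conclusions of Lemmas~\ref{lem:mass} and~\ref{lem:split}
hold in all runs of the subroutines. Assume this event.

The last level sends at most $2m^2\le2n$ messages. By~\eqref{eq:inv}, the
other levels together send at most
\[
\sum_\ell3\sigma D_\ell^{41}m_\ell\tau_\ell
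\le3\sigma nd^{50}\tau_0\sum_\ell D_\ell^{-9}=O(\sigma d^{41}n\tau_0).
\]

We prove completeness among the participants of each level by induction,
starting from the last level. There, all chains are direct messages. At any
other level, let $u,v$ be live at the end, and let $j\notin\{u,v\}$. Consider
two members of the same class, other than $j$, that are live at the start of
line~5. A chain avoiding $j$ already leads from either one to the other. For
$C$ this is Lemma~\ref{lem:split}, and for $Y$ it is the induction
hypothesis. This settles the case in which $u$ and $v$ are in the same class.
Otherwise Lemma~\ref{lem:meet} gives a chain in line~5 from some $w\ne j$ in
the class of $u$ to $v$. Precede it by the earlier chain from $u$ to $w$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix constants $\epsilon>0$, $p>0$ and $\alpha\ge1$, and let all $p_j\ge p$.
For sufficiently large $n$, in model ${\cal F}_{ad}$, algorithm \Arel{} has
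the following properties with probability at least $1-n^{-\alpha}$. For every
survivor $j$, all survivors output the same estimate $\tilde p_j$, and
\[
(1-\epsilon)p_j\le\tilde p_j\le(1+\epsilon)p_j .
\]
An entry for a crashed processor is either $-1$ or equally accurate.
Moreover,
\[
T(n)=O(\log n),\qquad W(n)=O(n\log n),\qquad M(n)=O(n\log n).
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:gossip} to the runs of \Gossip{} in the first $r^*+1$
phases, treating halted processors as crashed. Apply Lemma~\ref{lem:stop} to
the $n(r^*+1)$ pairs $(j,r)$ of these phases. The total failure probability
is at most $5(r^*+1)n^{-\alpha-1}\le n^{-\alpha}$. Lemma~\ref{lem:est} then
gives correctness and termination. The time is
$O(r^*\log n+2^{r^*}\Gamma)=O(p^{-1}\epsilon^{-2}\log n)$, and the work is at
most $n$ times this. The number of messages is $O(r^*n\log n)$.
\end{proof}

In particular, the estimates are $(\epsilon,\delta)$-approximations for every
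constant $\delta>0$.

\subsection{Analysis of the Deterministic Version}\label{sec:det}

To remove the coins we replace the samples by fixed sets. A difficulty is
that the adversary influences the lists, and could make a list overlap a
fixed set heavily. We handle this with cyclic shifts.

Let $\sigma=\lceil\ln n\rceil$ and identify $P$ with $\mathbb Z_n$. For each
level, each processor $v$ and each rate $x$ used at that level, a table gives
two sets $Q(v,x),Q'(v,x)\subseteq\mathbb Z_n$. To draw samples, $v$ takes
$Q(v,x)+a$ as its narrow sample and $Q'(v,x)+a$ as its wide sample. It
chooses the shift $a\in\mathbb Z_n$ that minimizes the number of entries of
$L_v$ in their union.

\begin{lemma}\label{lem:tables}
There are tables such that the following hold at every level, for every set
$A$ and every assignment of rates and shifts to its members. Properties (P1)
with slack $0$, (P2) and (P3) hold. Every heavy set $S$ hits every
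$U\subseteq P$ with $|U|\ge|S|$. Moreover, a processor with rate $x$ and at
most $m$ entries on its list makes at most $4D^{21}xm+4\sigma$ calls with
its chosen shift.
\end{lemma}

\begin{proof}
Draw all the sets $Q(v,x)$ and $Q'(v,x)$ independently, as narrow and wide
samples of rate $x$. For any fixed rates and shifts, the shifted sets of
distinct processors are distributed as independent samples. So
\eqref{eq:miss}--\eqref{eq:hit} apply. A processor together with its rate and
shift can be chosen in at most $n^3$ ways.

A violation of (P1) with parameter $k$ has $x(G)|B|>D\sigma k$. There are at
most $n^{5k}$ choices of $G$, its rates and shifts, and $B$.
By~\eqref{eq:miss}, each is a violation with probability at most $n^{-Dk/8}$.

A violation of (P2) with $|S|=s$ has $|H|\le D^9s$. Only the identifiers in
$H$ matter for the condition on the samples of $S$. There are at most
$n^{2D^9s}$ choices. By~\eqref{eq:supp}, each meets that condition with
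probability at most $D^{-(\theta-1)s}\le n^{-D^{10}s}$.

There are at most $n^{5k}$ choices of a heavy set $S$, its rate and shifts,
and a set $U$ with $|U|=k\ge|S|$. By~\eqref{eq:hit}, $S$ fails to hit $U$
with probability at most $n^{-D^{21}k}$. This hitting property implies (P3),
by taking the larger of the two heavy sets as $U$.

Finally, Lemma~\ref{lem:ch}(iv) gives
$|Q(v,x)\cup Q'(v,x)|\le4D^{21}xn+4\sigma$, except with probability
$n^{-4}$ for each of the at most $n^2$ pairs $(v,x)$. Averaged over all
shifts, the number of calls is this size multiplied by $|L_v|/n\le m/n$. The
chosen shift is no worse than the average.

The failure probabilities sum to $O(n^{-2})$ at each level, and hence to
less than $1$ over all levels.
\end{proof}

\begin{theorem}\label{thm:det}
Let $D_*\le d\le n^{1/1000}$. With the tables of Lemma~\ref{lem:tables},
\Gossip$(n,d)$ is deterministic. Under every pattern of crashes it is
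complete, takes $O(\log n/\log d)$ steps, and sends
$O(d^{41}n\log^2n/\log d)$ messages. With this version and $d=D_*$, algorithm
\Arel{} tosses no coins and satisfies Theorem~\ref{thm:main} with
$M(n)=O(n\log^2n)$, the probability being over the outcomes of the tasks.
\end{theorem}

\begin{proof}
We check that the exceptional events of the earlier lemmas cannot occur. In
Lemma~\ref{lem:mass}, every round is regular and every $Z_t$ is $0$, so the
bound in~\eqref{eq:mass} always holds. The number of calls is then at most
$8\sigma D^{40}m\tau+4\sigma m\tau$. In Lemma~\ref{lem:lists}, a heavy subset
of $Y$ has fewer than $2b$ members and so hits every set $U$ of size $2b$. In
Lemma~\ref{lem:split}, properties (P1)--(P3) always hold, and a round has at
most $4\sigma D^{35}m+4\sigma m$ calls. Lemmas~\ref{lem:cone}
and~\ref{lem:meet} involve no probability. The proofs of
Theorems~\ref{thm:gossip} and~\ref{thm:main} now apply with
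$\sigma=\lceil\ln n\rceil$.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:tradeoff}
Let $\log^3n\le\beta\le n$. In model ${\cal F}_{ad}$, gossip can be solved
deterministically in $O(\log n/\log\beta)$ steps with at most $\beta n$
messages. Conversely, suppose that an algorithm with private coins, against
every adversary, solves ordinary gossip within $R$ steps with probability at
least $2/3$ and sends at most $\beta n$ messages in expectation. Then
$R=\Omega(\log n/\log\beta)$.
\end{theorem}

\begin{proof}
For the upper bound, use Theorem~\ref{thm:det} with $d=\beta^{1/1000}$. The
number of messages is $O(\beta^{0.041+2/3}n)$, which is at most $\beta n$ for
large $n$.

For the lower bound, let the \emph{solo run} of a processor be its run when
it receives nothing from the others. For $u\ne v$, let $\mu_t(u,v)$ be the
expected number of messages from $u$ to $v$ in the first $t$ steps of the
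solo run of $u$. Put $\mu_t(u,u)=0$. Starting from $U_0=P$, define
\[
a_t=\frac1n\sum_{u\in U_t}\sum_{v\in P}\mu_t(u,v),\qquad
U_{t+1}=\Bigl\{v\in U_t:\sum_{u\in U_t}\mu_t(u,v)\le2Ra_t\Bigr\}.
\]
Each step removes at most $n/(2R)$ processors, so $|U_R|\ge n/2$.

Fix $t<R$ and let $\rho=1/\max(1,4Ra_t)$. Consider an adversary that keeps
each member of $U_{t+1}$ independently with probability $\rho$ and crashes
all other processors at the start. Afterwards it crashes every processor that
is about to receive a message from another. (If a survivor is required, it
spares one of its last victims, which can only add messages.) A processor
$v\in U_{t+1}$ performs $t+1$ steps of its solo run if it is kept and no
other kept processor writes to it in the first $t$ steps of that processor's
solo run. This event is independent of the coins of $v$. Its probability is
at least $\rho(1-2\rho Ra_t)\ge\rho/2$. Hence $\beta\ge\rho a_{t+1}/2$, that
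is, $a_{t+1}\le2\beta\max(1,4Ra_t)$. Since $a_0=0$, we get
$a_R\le(8R\beta)^R$.

Now take distinct $u,v\in U_R$ and crash all other processors at the start.
The first message between $u$ and $v$ belongs to a solo run, so
$\mu_R(u,v)+\mu_R(v,u)\ge2/3$. Summing over the pairs gives $a_R\ge n/16$.
Thus $(8R\beta)^R\ge n/16$. If $R>\log n$, we are done. Otherwise
$8R\beta\le\beta^2$, and $R\ge\log(n/16)/(2\log\beta)$.
\end{proof}

\begin{observation}\label{obs:opt}
If each execution of a task takes a step, then estimation with error
probability $n^{-\alpha}$ needs time $\Omega(\log n)$ and expected work
$\Omega(n\log n)$, even without crashes.
\end{observation}

\begin{proof}
This is the usual comparison of two instances. In the first, all $p_i=1$. In
the second, $p_j=1/4$ and the other probabilities are $1$. Let $\cal E$ be
the event that $j$ executes at most $k=\lfloor(\alpha/2)\log_4n\rfloor$ tasks
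and outputs at least $1/2$ for itself. In the second instance $\cal E$ is an
error, and its probability there is at least $4^{-k}$ times its probability
in the first. So $\Pr[{\cal E}]\le n^{-\alpha/2}$ in the first instance.
There, each $j$ executes more than $k$ tasks with probability at least
$1-2n^{-\alpha/2}$.
\end{proof}

\section{Conclusion}\label{conclusion}

In a synchronous complete network, constant reliabilities can be estimated to
constant relative accuracy in $O(\log n)$ time with $O(n\log n)$ work and
messages, \whp{}, under any number of adaptive crashes. Three questions
remain open. We do not know whether $\Omega(n\log n)$ messages are necessary
for gossip in logarithmic time against this adversary. We have no explicit
construction of the tables of the deterministic version. Finally, our
messages are long, and it would be useful to reach the same time with a small
number of bits.

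\end{document}
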